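# Finite-time Convergent Gossiping with Random Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Li, Johansson and Johansson showed that about $n\log_2 n$ node updates are necessary and sufficient for pairwise gossip to bring $n$ nodes to exact agreement. We ask how many are needed when the schedule is fixed in advance and each step is skipped independently with probability $p$. When all pairs may interact, we prove that agreement with probability at least $1-\delta$ takes
$$\Theta\Big(n\ln n\,\Big(1+\frac{\ln (n/\delta)}{\ln(1/p)}\Big)\Big)$$
node updates, uniformly in $n\ge2$, $0<p<1$ and $0<\delta\le 1/2$. This holds for asymmetric gossip with any $n$, and for symmetric gossip when $n$ is a power of two. For fixed $p$ and $\delta$ the cost is therefore $\Theta(n\log^2n)$: the logarithmic overhead of repetition cannot be avoided, although it can be for approximate agreement. For fixed $p\le1/2$ and $\varepsilon\in(0,1)$, order $n\log^2 n$ steps are needed even to agree with probability $\exp(-n^{1-\varepsilon})$.

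## 1. Introduction

### 1.1 Motivation and Related Work

Gossip algorithms compute averages through pairwise exchanges, and are usually analysed through their asymptotic convergence rate [2]. Shi, Li, Johansson and Johansson [1] showed that a well-chosen sequence of exchanges gives exact agreement in finitely many steps. With symmetric steps this is possible precisely when $n=2^m$, and the optimal cost is $mn$ node updates. With asymmetric steps allowed, the optimal cost is $mn+2r$ for $n=2^m+r$, $0\le r<2^m$. Later work treats general weights [3], exchanges within cliques [4], uniformly random pairs [5], and the use of exact schedules in decentralized optimization [6].

These schedules depend on exact cancellations, which one lost exchange can destroy. It is natural to ask how much redundancy restores them. To our knowledge this has not been studied. Work on averaging with message loss, such as [7, 8], concerns the asymptotic behaviour of protocols with additional state variables.

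The corresponding question for circuits goes back to von Neumann [9] and Moore and Shannon [10]. Repetition gives reliability at a logarithmic overhead. That overhead is necessary for some Boolean functions of linear complexity, by lower bounds of order $n\log n$ [11]. The closest analogue of our problem is the sorting circuit whose faulty comparators do nothing, introduced by Yao and Yao [12]. There repetition gives size $O(n\log^2 n)$, and Leighton, Ma and Plaxton [13] improved this to $O(n\log n\log\log n)$.

One might expect a similar saving for gossip, especially since approximate agreement tolerates a fixed failure rate at only a constant-factor cost (Remark 2). We show that no such saving exists, and we determine the optimal order in all three parameters.

### 1.2 Model

Let $\mathrm V=\{1,\dots,n\}$ with $n\ge2$. A *step* on two distinct nodes $i,j$ is a matrix
$$P=I-uv^\top,\qquad v=e_i-e_j .$$
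It is *symmetric* if $u=v/2$: both nodes move to their midpoint, at a cost of two node updates. It is *asymmetric* if $u=e_i/2$: only node $i$ moves, at a cost of one node update.

A *schedule* is a finite sequence of steps $P_t=I-u_tv_t^\top$, $t=1,\dots,T$, of either kind. It is *symmetric* if all its steps are. Its total number of node updates is denoted by $\mathbf N$, so $T\le\mathbf N\le2T$.

Fix $p\in(0,1)$ and put $q=1-p$. Let $\omega_1,\dots,\omega_T\in\{0,1\}$ be independent with $\mathbb P(\omega_t=0)=p$. Step $t$ is executed if $\omega_t=1$, and otherwise leaves all values unchanged. Thus
$$x(t)=\Psi_tx(0),\qquad \Psi_t=Q_t\cdots Q_1,\qquad Q_t=I-\omega_tu_tv_t^\top ,$$
with $\Psi_0=I$. As in [1], the schedule is fixed in advance. In particular, it cannot react to failures.

**Definition 1.** The run $\omega$ *converges* if $\operatorname{rank}\Psi_T=1$, that is, if $x(T)\in\operatorname{span}\{\mathbf 1\}$ for every $x(0)$.

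There are countably many products of steps, and each product of rank at least two sends only a proper subspace into $\operatorname{span}\{\mathbf 1\}$. So for almost every fixed $x(0)$, agreement from that one initial value is the same event as convergence. This is the all-or-nothing phenomenon of [1].

**Definition 2.** $\mathbf C^\natural_n(p,\delta)$ is the least $\mathbf N$ among schedules that converge with probability at least $1-\delta$. When $n$ is a power of two, $\mathbf C_n(p,\delta)$ is the same minimum over symmetric schedules.

### 1.3 Main Results

Put
$$\Lambda(n,p,\delta)=n\ln n\,\Big(1+\frac{\ln(n/\delta)}{\ln(1/p)}\Big).$$

**Theorem 1.** *There are absolute constants $c,c'>0$ such that, for all $n\ge2$, $p\in(0,1)$ and $\delta\in(0,1/2]$,*
$$c\,\Lambda(n,p,\delta)\le \mathbf C_n^\natural(p,\delta)\le c'\Lambda(n,p,\delta).$$
*If $n$ is a power of two, the same bounds hold for $\mathbf C_n(p,\delta)$.*

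The main part is the lower bound for constant $\delta$, which we prove in a stronger form.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $n_0$ such that the following holds for all $n\ge n_0$ and $p\in(0,1/2]$. Every schedule that converges with probability at least $\exp(-n^{1-\varepsilon})$ has*
$$T\ \ge\ \frac{\varepsilon^2}{40}\cdot\frac{n\ln^2n}{\ln(3e/p)} .$$

The threshold is close to the best possible: for fixed $p$, the schedules of [1] have $O(n\log n)$ steps and converge with probability $\exp(-O(n\log n))$.

The dependence on $\delta$ comes from the next inequality.

**Theorem 3.** *Let $p\in(0,1/2]$ and $\delta\in(0,1)$, and let a schedule converge with probability at least $1-\delta$. Let $\mathbf N_0$ be the least number of node updates in a subsequence of the schedule whose product has rank one. Then*
$$\mathbf N\ \ge\ \mathbf N_0\,\frac{\ln(1/\delta)-1}{\ln(1/p)+1}.$$

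The lower bounds hold for every schedule, and hence on every interaction graph. The symmetric upper bound uses the edges of a hypercube. The asymmetric one allows all pairs.

### 1.4 Paper Organization

Section 2 proves Theorem 3 by deleting the steps that are most likely to matter. Section 3 carries out this idea conditionally on convergence and proves Theorem 2. Section 4 completes the proof of Theorem 1, including the constructions. Section 5 concludes. Three lemmas are proved in the Appendix.

### Notation and Terminology

Write $W_t$ for the image of $\Psi_t$, and $Q^{-1}U$ for the preimage of a subspace $U$ under a matrix $Q$.

Step $t$ is *live* in a run if $v_t^\top\Psi_{t-1}\neq0$, that is, if for some initial value its two nodes disagree just before time $t$. Let $f_t$ be the indicator of this event. It depends only on $\omega_1,\dots,\omega_{t-1}$. A step that is not live has no effect.

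For a set $H$ of steps, $\omega^H$ denotes $\omega$ with all bits in $H$ set to zero.

## 2. Small Error Probability

Throughout Sections 2 and 3 we assume $p\le1/2$.

### 2.1 A Rank Bound

**Lemma 1.** *A sequence of steps whose product has rank $\rho$ has at least $n\log_2(n/\rho)$ node updates, and hence at least $\frac n2\log_2(n/\rho)$ steps.*

*Proof.* If node $i$ is updated $s_i$ times, the $i$th diagonal entry of the product is at least $2^{-s_i}$, as observed in [1]. The product is stochastic, so its eigenvalues have modulus at most one, and at most $\rho$ of them are nonzero. Taking the trace and using convexity gives $\rho\ge\sum_i2^{-s_i}\ge n2^{-\sum_i s_i/n}$. $\square$

### 2.2 Deleting Steps

Put $a_t=\mathbb P(f_t=1)$.

**Lemma 2.** *Let $0<\tau\le1/p$ and $H=\{s:a_s\ge\tau\}$. For every $t$ and every fixed matrix $A$ with $n$ columns,*
$$\mathbb P\big(A\Psi_t(\omega^H)\ne0\big)\le\frac{\mathbb P\big(A\Psi_t(\omega)\ne0\big)}{p\tau}.$$

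*Proof.* Let $A_s=AQ_t\cdots Q_{s+1}$ for $s\le t$. Let $\sigma$ be the largest $s\in H$ with $s\le t$ and $A_su_s\neq0$, and put $\sigma=0$ if there is none. If $\sigma=0$, then $A_sQ_s=A_s$ for all $s\in H$ up to time $t$. Hence $A\Psi_t(\omega^H)=A\Psi_t(\omega)$.

For $s\in H$, the event $\{\sigma=s\}$ depends only on bits after $s$, and $f_s$ depends only on bits before $s$. If $\sigma=s$ and $f_s=1$, flipping $\omega_s$ changes $A\Psi_t$ by $\pm(A_su_s)(v_s^\top\Psi_{s-1})\ne0$. So at least one value of $\omega_s$ gives $A\Psi_t\ne0$, and each value has probability at least $p$. Therefore
$$\mathbb P(\sigma=s,\ A\Psi_t\ne0)\ge p\tau\,\mathbb P(\sigma=s).$$
The left side in the lemma is at most $\mathbb P(\sigma>0)+\mathbb P(\sigma=0,A\Psi_t\ne0)$. Summing over $s$ and using $p\tau\le1$ completes the proof. $\square$

### 2.3 Proof of Theorem 3

Let $c_t\in\{1,2\}$ be the cost of step $t$, and take $H$ as in Lemma 2. If $\omega^H$ converges, its live executed steps form a subsequence with a rank-one product. Hence $\sum_{t\notin H}c_tf_t(\omega^H)\ge\mathbf N_0$ in that case.

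Apply Lemma 2 with $A=I-\mathbf 1\mathbf 1^\top/n$ at time $T$, and with $A=v_t^\top$ at time $t-1$. Taking expectations gives
$$\mathbf N_0\Big(1-\frac{\delta}{p\tau}\Big)\le\sum_{t:\,a_t<\tau}c_t\min\Big\{1,\frac{a_t}{p\tau}\Big\}.\tag{1}$$
For $a>0$ and $0<\theta\le1$,
$$\int_a^\infty\min\Big\{1,\frac a{\theta\tau}\Big\}\frac{d\tau}\tau=\ln\frac e\theta .\tag{2}$$
Integrate (1) against $d\tau/\tau$ over $[\delta/p,1/p]$. The left side becomes $\mathbf N_0(\ln(1/\delta)-1+\delta)$. By (2), the right side becomes at most $\mathbf N\ln(e/p)$. $\square$

The thresholds $\tau$ play the role of the disjoint cuts in the length–width argument of Moore and Shannon [10].

## 3. Large Error Probability

For constant $\delta$, Theorem 3 gains only a constant factor. In a run that fails to converge, every later step may be live, so the numbers $a_t$ need not reveal anything below the scale $\delta$. We therefore condition on convergence. This destroys the independence of past and future used in Lemma 2, and most of this section is devoted to replacing it.

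Let $S$ be the event of convergence, and suppose $\mathbb P(S)\ge e^{-\kappa}$ with $\kappa>0$. Write
$$\mathbb E^*=\mathbb E[\,\cdot\mid S],\qquad b_t=\mathbb E^*f_t,\qquad\beta=\sqrt{\kappa T/2}.$$
Fix $\tau\in(0,1]$ and divide the steps into heavy, medium and light ones:
$$H=\{t:b_t\ge\tau\},\qquad M=\{t:p\tau/3\le b_t<\tau\},\qquad L=\{t:b_t<p\tau/3\}.$$
Put $b_L=\sum_{t\in L}b_t$. Let $F=F(\omega)$ be the set of live light steps, so that $\mathbb E^*|F|=b_L$.

We will show that the medium steps, helped by few light ones, already achieve a product of small rank. Lemma 1 then forces many steps at each scale $\tau$.

### 3.1 Exposed Steps

For a set $R\subseteq L$, whose elements we call *probes*, define subspaces $U_t=U_t(R)$ backwards in time by $U_T=\operatorname{span}\{\mathbf 1\}$ and
$$U_{t-1}=\begin{cases}U_t+\operatorname{span}\{u_t\},&t\in H,\\ U_t\cap v_t^\perp,&t\in R,\\ Q_t^{-1}U_t,&\text{otherwise.}\end{cases}\tag{3}$$
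These are output-nulling subspaces in the sense of geometric control [14]. Imagine that each heavy step may add any multiple of $u_t$ to the state. Then $U_t$ consists of the states from which agreement can be reached while every later probe sees two equal values.

Call $s\in H$ *exposed* if $u_s\notin U_s$. Let $G(R)$ be the set of exposed steps, and let
$$Y(R)=\sum_{s\in G(R)}f_s$$
count those that are live. Note that $U_s$ depends only on the bits $\omega_t$ with $t>s$ and $t\notin H\cup R$.

We use the following elementary fact repeatedly. If one subspace is contained in another, applying the same operation from (3) to both preserves the inclusion and does not increase the difference of their dimensions.

**Lemma 3.** *For every run and every $t\in L\setminus R$, the set $G(R\cup\{t\})$ consists of $G(R)$ and at most one further step. Also, $U_0(R\cup\{t\})$ is a subspace of $U_0(R)$ of codimension at most one.*

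*Proof.* Write $U'_s=U_s(R\cup\{t\})$. Then $U'_s=U_s$ for $s\ge t$. Since $Q_t$ fixes $v_t^\perp$ pointwise, $U'_{t-1}=U_{t-1}\cap v_t^\perp$. Hence $U'_s\subseteq U_s$ with codimension at most one for all $s$, and exposed steps stay exposed.

If $s$ is newly exposed, then $u_s\in U_s\setminus U'_s$, so $U'_{s-1}=U_{s-1}$. The two sequences then coincide at all earlier times. $\square$

The set $G(R\cup\{t\})$ does not depend on $\omega_t$. So flipping one bit removes at most one exposed step and adds at most one. This stability makes exposure nearly uncorrelated with the past, even after conditioning on $S$.

**Lemma 4.** *Fix $R\subseteq L$. For $s\in H$, let $g_s$ be the indicator of $s\in G(R)$, and let $\gamma_s=\mathbb Eg_s$ be its unconditional mean. Let $\varphi_s\in[0,1]$ be any function of $\omega_1,\dots,\omega_{s-1}$. Then*
$$\Big|\mathbb E^*\sum_{s\in H}\varphi_s(g_s-\gamma_s)\Big|\le\beta .$$

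The next lemma says that each step that is both live and exposed is a separate chance to fail. It is an adaptive version of Odlyzko's bound on the probability that a random sign vector lies in a given subspace [15].

**Lemma 5.** *Fix $R\subseteq L$, and let $S_R=S\cap\{R\cap F=\emptyset\}$. Then $U_0(R)=\mathbb R^n$ on $S_R$, and*
$$\mathbb E\big[1_{S_R}\,q^{-Y(R)}\big]\le1 .$$

Lemmas 4 and 5 are proved in Appendices A and B.

### 3.2 Random Probes

Fix $\eta\in(0,1/2]$. From now on, $R$ contains each light step with probability $\eta$, independently of the other steps and of $\omega$. Expectations include this choice. Define
$$d=\mathbb E^*\big[\,|G(R)|+|R\cap F|\,\big].$$

**Lemma 6.** $\displaystyle d\le\frac{\kappa/p+2\beta}{\tau}+\frac{3\eta\, b_L}{p\tau}.$

*Proof.* Lemma 5 requires that no probe be live, so we first consider $R\setminus F$. This set depends on the run, but its law is easy to compare with that of $R$. For fixed $\omega$ and $R_0\subseteq L\setminus F$,
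$$\mathbb P(R=R_0)=(1-\eta)^{|F|}\,\mathbb P(R\setminus F=R_0\mid\omega).$$
Multiply the inequality of Lemma 5 for $R_0$ by $\mathbb P(R=R_0)$ and sum over $R_0\subseteq L$. This gives
$$\mathbb E\big[1_S\,(1-\eta)^{|F|}\,q^{-Y(R\setminus F)}\big]\le1 .$$
Divide by $\mathbb P(S)$ and apply Jensen's inequality:
$$\ln(1/q)\;\mathbb E^*Y(R\setminus F)\le\kappa+b_L\ln\frac1{1-\eta}\le\kappa+2\eta b_L .$$
We have $\ln(1/q)\ge p$ and $\mathbb E^*|R\cap F|=\eta b_L$. Lemma 3 gives $Y(R)\le Y(R\setminus F)+|R\cap F|$. Therefore
$$\mathbb E^*Y(R)\le\frac{\kappa+2\eta b_L}{p}+\eta b_L.\tag{4}$$

Now fix $R$ and use Lemma 4 twice, with $\varphi_s=f_s$ and with $\varphi_s=1$:
$$\tau\sum_{s\in H}\gamma_s\le\sum_{s\in H}b_s\gamma_s\le\mathbb E^*[Y(R)\mid R]+\beta,\qquad \mathbb E^*\big[|G(R)|\ \big|\ R\big]\le\sum_{s\in H}\gamma_s+\beta .$$
Average over $R$, insert (4), and use $\tau\le1$. We obtain
$$d\le\frac1\tau\Big(\frac\kappa p+2\beta+\Big(\frac2p+2\Big)\eta b_L\Big),$$
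which proves the lemma because $2\le1/p$. $\square$

### 3.3 A Short Subsequence of Small Rank

**Lemma 7.** $\displaystyle |M|+\frac d\eta\ \ge\ \frac n2\log_2\frac n{1+d}.$

*Proof.* Fix $\omega\in S$. We proceed in three steps.

*Step 1.* Define $K_t$ by the recursion (3), starting from $K_T=\operatorname{span}\{\mathbf 1\}$, except that $K_{t-1}=K_t$ for $t\in H$. For $x\in K_0$, the trajectory $\Psi_t(\omega^H)x$ stays in $K_t$. Thus it ends in agreement, and each probe sees two equal values along it.

We have $K_t\subseteq U_t$. Going backwards, the difference of their dimensions increases only at exposed steps, and then by one. Also $U_0(R\setminus F)=\mathbb R^n$ by Lemma 5, so $U_0(R)$ has codimension at most $|R\cap F|$ by Lemma 3. Hence
$$\operatorname{codim}K_0\le|G(R)|+|R\cap F| .\tag{5}$$

*Step 2.* We use the sampling argument of Karger, Klein and Tarjan [16]. For $t\in L$, consider the row vector $w_t=v_t^\top\Psi_{t-1}(\omega^H)$, which does not depend on $R$. Let $L'$ be the set of $t\in L$ with
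$$w_t\notin\operatorname{span}\{w_s:s\in R,\ s<t\}.$$
The vectors $w_t$ with $t\in L'\cap R$ are linearly independent and vanish on $K_0$. So $|L'\cap R|\le\operatorname{codim}K_0$. Given $\omega$, the events $t\in L'$ and $t\in R$ are independent. Averaging over $R$ and $\omega\in S$ and using (5), we get
$$\eta\,\mathbb E^*|L'|=\mathbb E^*|L'\cap R|\le d .\tag{6}$$

*Step 3.* If $t\in L\setminus L'$, then $w_t$ vanishes on $K_0$. In the run $\omega^H$, step $t$ therefore has no effect on trajectories starting in $K_0$. Consequently, the executed steps of $M\cup L'$ alone map $K_0$ into $\operatorname{span}\{\mathbf 1\}$. Their product has rank at most $1+\operatorname{codim}K_0$, and Lemma 1 gives
$$|M|+|L'|\ge\frac n2\log_2\frac n{1+\operatorname{codim}K_0}.$$
The right side is convex and decreasing in the codimension. Take $\mathbb E^*$ and apply Jensen's inequality, (5) and (6). $\square$

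### 3.4 Proof of Theorem 2

If $T>n\ln^2n$ there is nothing to prove. If $p<n^{-\varepsilon/2}$, the claimed bound is at most $\varepsilon n\ln n/20$ and follows from Lemma 1. So assume $T\le n\ln^2n$ and $p\ge n^{-\varepsilon/2}$.

Take $\kappa=n^{1-\varepsilon}$ and $\eta=n^{-\varepsilon/5}$. For $n$ large in terms of $\varepsilon$, we have $\eta\le1/2$ and
$$\kappa/p+2\beta\le n^{1-\varepsilon/2}\big(1+\sqrt2\ln n\big)\le\eta^2n .$$
For $\tau\in[\eta,1]$, Lemma 6 then gives $d/\eta\le n+3b_L/(p\tau)$. Put
$$\Phi(\tau)=\sum_{t:\,b_t<\tau}\min\Big\{1,\frac{3b_t}{p\tau}\Big\}=|M|+\frac{3b_L}{p\tau}.$$
Since $\Phi(\tau)\le T$, we have $d\le\eta(n+T)$. Lemma 7 yields
$$\Phi(\tau)+n\ \ge\ \frac n2\log_2\frac{n}{1+\eta n(1+\ln^2n)}=\Big(\frac{\varepsilon}{10\ln2}-o(1)\Big)n\ln n .$$
As $10\ln 2<8$, for $n\ge n_0(\varepsilon)$ we get $\Phi(\tau)\ge\frac\varepsilon8n\ln n$ for all $\tau\in[\eta,1]$. Integrating and using (2) with $\theta=p/3$,
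$$\frac\varepsilon5\ln n\cdot\frac\varepsilon8\,n\ln n\ \le\ \int_\eta^1\Phi(\tau)\frac{d\tau}\tau\ \le\ T\ln\frac{3e}p .\qquad\square$$

## 4. Optimal Schedules

In this section we prove Theorem 1. All implied constants are absolute.

### 4.1 Complexity

First let $p\le1/2$, and allow $\delta\le3/4$. Consider a schedule that converges with probability at least $1-\delta$. Note that $\ln(3e/p)\le5\ln(1/p)$. We have three bounds.

- Lemma 1 gives $2T\ge\mathbf N_0\ge n\log_2n$.
- Since $e^{-\sqrt n}<1/4$, Theorem 2 with $\varepsilon=1/2$ gives $T=\Omega(n\ln^2n/\ln(1/p))$. For $n<n_0$, this follows from the first bound.
- Theorem 3 gives $4T\ge\mathbf N+\mathbf N_0\ge n\log_2n\cdot\ln(1/\delta)/\ln(e/p)$.

Together they give $T\ge c_1\Lambda(n,p,\delta)$ for an absolute constant $c_1>0$.

Now let $p>1/2$ and $\delta\le1/2$. Generate a run by first retaining each step with probability $2q$, and then executing each retained step with probability $1/2$. The retained schedule has expected length $2qT$ and expected error probability at most $\delta$. By Markov's inequality, some retained schedule has length at most $6qT$ and error probability at most $3\delta/2$. Hence
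$$6qT\ge c_1\Lambda(n,1/2,3\delta/2)\ge c_1n\ln n\,\ln(n/\delta).$$
Since $q\le\ln(1/p)\le\ln(n/\delta)$, we get $T\ge c_1\Lambda(n,p,\delta)/12$. This proves the lower bounds in Theorem 1.

### 4.2 Symmetric Schedules

We recall the hypercube algorithm [1] for $2^m$ listed nodes. At stage $j=1,\dots,m$, cut the list into consecutive blocks of length $2^j$, and average the two halves of each block along a perfect matching. After stage $j$, every node holds the mean of its block.

A symmetric step is idempotent. If it is written $J$ times in a row, it therefore acts as intended with probability $1-p^J$. For $n=2^m$, a union bound gives
$$\mathbf C_n^\natural(p,\delta)\le\mathbf C_n(p,\delta)\le mn\Big\lceil\frac{\ln(mn/(2\delta))}{\ln(1/p)}\Big\rceil=O(\Lambda(n,p,\delta)).\tag{7}$$

### 4.3 Asymmetric Schedules

Let $n=2^m+r$ with $0<r<2^m$. Asymmetric steps are now unavoidable [1]. They are not idempotent, so repetition does not make them reliable. We instead build a short attempt at agreement that can be retried cheaply.

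Call a subspace *standard* if it equals $\operatorname{span}\{\mathbf 1,\mathbf 1_E\}$, where $\mathbf 1_E$ is the indicator vector of a set $E$ of $r$ nodes.

Apply the hypercube algorithm to a set $A$ of $2^m$ nodes, and then to a set $B\supseteq \mathrm V\setminus A$ of $2^m$ nodes. The resulting state is constant on $B$ and on $\mathrm V\setminus B$. So this *opening* of $m2^m$ symmetric steps maps $\mathbb R^n$ into a standard subspace.

**Lemma 8.** *Let $n=2^m+r$ with $m\ge8$ and $0<r<2^m$. For every standard subspace $Z$ there are a standard subspace $Z'$ and a sequence of $O(n)$ steps, exactly one of them asymmetric, such that:*

*(i) the sequence maps $Z$ into $\operatorname{span}\{\mathbf 1\}$;*

*(ii) if the asymmetric step is replaced by any number of copies of itself, including none, the sequence maps $Z$ into $Z'$.*

The proof is in Appendix C. We call such a sequence an *attempt*.

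Put $J'=1$ if $p\le1/2$, and $J'=\lfloor1/q\rfloor$ otherwise. Let $\pi$ be the probability that a step written $J'$ times is not executed exactly once. If $p\le1/2$, then $\pi=p$. If $p>1/2$, then
$$1-\pi=J'q(1-q)^{J'-1}\ge\frac1{2e},\qquad J'\le\frac{2}{\ln(1/p)}.$$

Suppose $m\ge8$. Form a *pass* from the opening followed by $\lceil6\ln(4n)\rceil$ attempts, each designed for the standard subspace left by its predecessor. It contains $T_0=O(n\ln n)$ symmetric steps. Write each asymmetric step $J'$ times and each symmetric step
$$J=\big\lceil\ln(2nT_0/p)/\ln(1/p)\big\rceil$$
times.

The pass converges if every symmetric step is executed at least once and some asymmetric step is executed exactly once. Its error probability is therefore at most
$$T_0p^J+\pi^{\lceil6\ln(4n)\rceil}\le\frac p{2n}+\frac p{2n}=\frac pn .$$
Its cost is $O\big(n\ln n\cdot\ln(n/p)/\ln(1/p)\big)$.

Concatenate $\lceil\ln(1/\delta)/\ln(n/p)\rceil$ passes. If any one converges, the whole product has rank one. So the error probability is at most $\delta$, and the total cost is $O(\Lambda(n,p,\delta))$.

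Finally, suppose $m<8$. By [1, Theorem 2], some sequence of at most $K$ steps has a rank-one product, where $K$ is an absolute constant. Write each of its steps $J'$ times. The result has error probability at most $1-(1-\pi)^K$.

- For $p\le1/2$, this is at most $p^{c_2}$ for an absolute $c_2>0$. So $O(1+\ln(1/\delta)/\ln(1/p))$ copies suffice, each of cost $O(1)$.
- For $p>1/2$, it is at most $1-(2e)^{-K}$. So $O(\ln(1/\delta))$ copies suffice, each of cost $O(1/\ln(1/p))$.

This completes the proof of Theorem 1. $\square$

### 4.4 Discussion

**Remark 1.** In one regime the leading constant is determined. By Theorem 3 and (7), for $n$ a power of two,
$$\mathbf C_n(p,\delta)=(1+o(1))\,n\log_2n\;\frac{\ln(1/\delta)}{\ln(1/p)}$$
whenever $p\to0$ and $\ln(1/\delta)/\ln(n/p)\to\infty$.

**Remark 2.** The extra logarithm is the price of exactness. A symmetric step on a uniformly random pair multiplies the expected squared distance from agreement by $1-q/(n-1)$, by the standard calculation of [2]. So for fixed $p$ and any fixed $k$, some fixed schedule of $O(n\log n)$ steps has $\mathbb E\|\Psi_T-\mathbf 1\mathbf 1^\top/n\|_F^2\le n^{-k}$.

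**Remark 3.** A parallel round of steps on disjoint pairs contains at most $n/2$ steps. For fixed $p$ and $\delta\le1/2$, exact agreement therefore needs $\Omega(\log^2n)$ rounds. The repeated hypercube algorithm attains this order when $n$ is a power of two.

**Remark 4.** Other symmetric weights do not help. The lower bounds use only Lemma 1 and the form $I-uv^\top$ with $v^\top\mathbf 1=0$. They therefore hold for schedules of steps $I-\theta_tv_tv_t^\top$ with arbitrary $\theta_t\in(0,1]$, each counted as two updates, once Lemma 1 is checked for such steps.

For this we use entropy, as in [17]. The product $\Psi$ is doubly stochastic. A step on $\{i,j\}$ raises the Shannon entropy of a column, in bits, by at most the mass of that column in rows $i$ and $j$. So it raises the sum of the column entropies by at most two. A column $y$ has entropy at least $-\log_2\|y\|_2^2$, and $\|\Psi\|_F^2\le\operatorname{rank}\Psi$. By convexity, the sum of the column entropies is at least $n\log_2(n/\operatorname{rank}\Psi)$, as required.

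## 5. Conclusions

We determined, up to absolute constants, the cost of exact agreement by a fixed gossip schedule whose steps are skipped independently, for error probability at most $1/2$. At a fixed failure rate and error probability, this cost rises from $\Theta(n\log n)$ to $\Theta(n\log^2n)$.

We have not determined the leading constant for fixed $p$ and $\delta$. It would be interesting to know whether the repeated hypercube algorithm is asymptotically optimal there too. Our results also do not cover failures that affect only one of the two nodes in a symmetric step.

## Appendix

### A. Proof of Lemma 4

Let $X=\sum_{s\in H}\varphi_s(g_s-\gamma_s)$ and $X_t=\mathbb E[X\mid\omega_1,\dots,\omega_t]$. The variable $g_s$ depends only on bits after $s$, and $\varphi_s$ only on bits before $s$. So the terms with $s\ge t$ have conditional mean zero, and
$$X_t=\sum_{s\in H,\ s<t}\varphi_s\big(\mathbb E[g_s\mid\omega_1,\dots,\omega_t]-\gamma_s\big),\qquad X_0=0 .$$

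Fix $\omega_1,\dots,\omega_{t-1}$, which fixes the weights in this sum. If $t\in H\cup R$, then $G(R)$ does not depend on $\omega_t$.

Otherwise, fix the later bits as well. Neither the recursion (3) nor the proof of Lemma 3 uses that probes are light, so we may add $t$ as a probe. For both values of $\omega_t$, the set $G(R)$ is then obtained from the same set $G(R\cup\{t\})$ by removing at most one element. The two values of $\sum_{s\in H,\,s<t}\varphi_sg_s$ thus differ by at most one. After averaging over the later bits, so do the two values of $X_t$.

Hoeffding's lemma [18] states that a centred random variable $\xi$ confined to an interval of length one satisfies $\mathbb Ee^{\theta\xi}\le e^{\theta^2/8}$ for all real $\theta$. Applying it to the martingale increments gives $\mathbb Ee^{\theta X}\le e^{\theta^2T/8}$. Hence
$$\theta\,\mathbb E^*X\le\ln\mathbb E^*e^{\theta X}\le\kappa+\theta^2T/8 .$$
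Taking $\theta=\pm\sqrt{8\kappa/T}$ gives $|\mathbb E^*X|\le\beta$. $\square$

### B. Proof of Lemma 5

We first show by backward induction that on $S_R$,
$$W_t\subseteq U_t\quad\text{for all }t.\tag{8}$$
For $t=T$ this is convergence. Suppose it holds at time $t$.

- If $t\in H$, then $W_{t-1}\subseteq W_t+\operatorname{span}\{u_t\}\subseteq U_{t-1}$.
- If $t\in R$, step $t$ is not live, so $W_{t-1}=W_t\subseteq U_t\cap v_t^\perp$.
- Otherwise $Q_tW_{t-1}=W_t\subseteq U_t$.

This proves (8). In particular $U_0=W_0=\mathbb R^n$ on $S_R$.

Now condition on all bits outside $H$. This fixes every $U_t$ and the set $G(R)$. Reveal the bits in $H$ in increasing order.

When we reach $s\in G(R)$, both $W_{s-1}$ and $f_s$ are known. If $f_s=1$, choose $x\in W_{s-1}$ with $v_s^\top x\ne0$. The vectors $x$ and $P_sx$ differ by a nonzero multiple of $u_s\notin U_s$, so at most one of them lies in $U_s$. Thus at most one value of $\omega_s$ gives $W_s\subseteq U_s$, and this event has conditional probability at most $\max\{p,q\}=q$.

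It follows that
$$\prod_{s\in G(R),\ f_s=1}q^{-1}\,1_{\{W_s\subseteq U_s\}}$$
has expectation at most one. By (8), it equals $q^{-Y(R)}$ on $S_R$. $\square$

### C. Proof of Lemma 8

*Claim.* Let a set of $2^m$ nodes be divided into $z$ exceptional nodes and at most three classes. Then one fixed sequence of at most $zm/2+3\cdot2^m$ symmetric steps replaces the values on this set by their mean, for every state that is constant on each class.

To see this, list the exceptional nodes first and then the classes one after another. Run the hypercube algorithm, omitting every block that lies inside one class. A remaining block either consists of exceptional nodes or straddles one of at most three boundaries. So at stage $j$ at most $z2^{-j}+3$ blocks remain, each costing $2^{j-1}$ steps. Summing over $j$ proves the claim.

Let $Z=\operatorname{span}\{\mathbf 1,\mathbf 1_E\}$. By linearity it suffices to follow the vector $\mathbf 1_E$, and we may rescale it at any time.

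*Step 1.* Let $k$ be the number of ones, initially $r<n/2$. While $k<n/3$, average each one with a different zero and rescale by two. This doubles $k$. After fewer than $n$ steps we have a zero–one vector with $n/3\le k\le2n/3$.

*Step 2.* Put $\ell=m+2$, and let $\mu$ be the least multiple of $2^{-\ell}$ with $\mu\ge k/n$. Then $\mu<1$ and $0\le n\mu-k<1/2$. Both
$$y_1=r\mu-\lfloor r\mu\rfloor\qquad\text{and}\qquad y_2=2(n\mu-k)$$
are multiples of $2^{-\ell}$ in $[0,1)$.

Any such number can be placed on a node by the binary dilution method familiar from microfluidics [19]. Start from a node holding zero. Average it in turn with $\ell$ unused nodes holding the binary digits of the number, least significant first. Using disjoint sets of nodes, place $y_1$ on a node $i_1$ and $y_2$ on a node $i_2$.

Next let an unused node $i_3$ holding zero make an asymmetric step towards $i_2$. The sum of all values rises from $k$ to $k+y_2/2=n\mu$. Call the $2m+7$ nodes used in Step 2 exceptional.

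*Step 3.* Let $D$ consist of $i_1$, of $\lfloor r\mu\rfloor$ unexceptional ones, and of $r-1-\lfloor r\mu\rfloor$ unexceptional zeros. Then $|D|=r$, and the values on $D$ sum to $r\mu$.

We check that enough nodes are available. Since $r<n/2$, Steps 2 and 3 together need at most $k/2+2m+8$ ones and at most $(n-k)/2+2m+8$ zeros. For $m\ge8$, both $k/2$ and $(n-k)/2$ are at least $n/6\ge2m+8$.

*Step 4.* The set $A=\mathrm V\setminus D$ has $2^m$ nodes, and its values sum to $2^m\mu$. Average it by the claim, taking its unexceptional zeros and ones as the classes.

Then choose $E'\subseteq A$ with $|E'|=r$, and average $B=\mathrm V\setminus E'$ by the claim. Here $i_1$ is the only exceptional node, and the classes are $A\setminus E'$ and the remaining zeros and ones of $D$. Every node now holds $\mu$. We have used $O(n+m^2)=O(n)$ steps, which proves (i).

If the asymmetric step is executed a different number of times, only the value at the exceptional node $i_3\in A$ changes before Step 4. Both applications of the claim remain valid, so the final state is constant on $E'$ and on $B$. This proves (ii) with $Z'=\operatorname{span}\{\mathbf 1,\mathbf 1_{E'}\}$. $\square$
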